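\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Connect}{\textsc{Connect}}

\title{Tight Bounds for Differentially Oblivious Testing of Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beimel, Nissim, and Zaheri [2019] studied property testers whose memory access pattern is differentially private. For connectivity in graphs of degree at most two, where an ordinary tester needs a constant number of probes, they proved that an $(\epsilon,\delta)$-differentially oblivious tester needs $\Omega(\sqrt n/e^{2\epsilon})$ probes when $e^{4\epsilon}\delta<1/(16n)$.

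In this work we determine the probe complexity of this problem. For distance parameter $1/k$, constant $\epsilon$, and $\delta\le 1/(16n)$, it is $\Theta(n^{1-1/\lceil k/2\rceil})$, with constants independent of $k$. Thus the exponent tends to one as the distance parameter decreases. For every fixed $k$ we also find the optimal dependence on $\epsilon$ throughout the range $0\le\epsilon\le\ln n$. In the case $k=3$ considered by Beimel et al., the answer is $\Theta(\sqrt{n}/e^{\epsilon/2})$. Finally, we show that for constant degree, constant $\epsilon$, and $\delta=o(1/n)$, a differentially oblivious tester for any graph property can be replaced by a tester that probes uniformly random nodes, at a constant-factor cost. This yields a linear lower bound for bipartiteness.
\end{abstract}

\section{Introduction}

A server that stores an encrypted graph still sees which addresses its client reads. If the client explores the graph by following edges, these addresses disclose the edges. Oblivious RAM~\cite{GO96} hides them, but only after the whole input has been read and rearranged. This is too expensive for a property tester, whose purpose is to answer after reading a small part of the input. We ask how much of the input a tester has to read if its accesses are to remain private.

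\subsection{Differential Obliviousness}

An algorithm is \emph{differentially oblivious}, in the sense of Chan, Chung, Maggs, and Shi~\cite{CCMS19}, if its access pattern satisfies differential privacy~\cite{DMNS06}. Beimel, Nissim, and Zaheri~\cite{BNZ19} brought this notion to graph property testing. They found that it costs little in the dense graph model, and proved the following lower bound in the incidence lists model~\cite[Theorem~4.1]{BNZ19}. If $e^{4\epsilon}\delta<1/(16n)$, then an $(\epsilon,\delta)$-differentially oblivious tester for connectivity, with degree bound $2$, distance parameter $1/3$, and success probability $3/4$, makes $\Omega(\sqrt n/e^{2\epsilon})$ probes.

Their argument examines the first time the tester probes two nearby nodes. Among $\sqrt n$ random probes such a pair appears by chance, so the argument cannot go beyond $\sqrt n$, however small the distance parameter is. It leaves open whether a tester that makes more probes can conceal an adaptive search among these coincidences.

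\subsection{This Work: The Cost of Following an Edge}

\paragraph{Connectivity.}
For an integer $k\ge3$ let $r=\lceil k/2\rceil$, and define
\begin{equation}\label{eq:Q}
Q(n,k,\epsilon)=\min\left\{\Big(\frac{n}{e^{\epsilon}}\Big)^{1-\frac1{k-1}},\quad n^{1-\frac1r}\,e^{-\epsilon\,(k\bmod 2)/r}\right\}.
\end{equation}
In Section~\ref{sec:lower} we prove that testing connectivity with degree bound $2$ and distance parameter $1/k$ requires $\Omega(Q)$ probes whenever $0\le\epsilon\le\ln n$ and $\delta\le1/(16n)$. The bound holds for adaptive testers with two-sided error, even if the output is hidden from the adversary. In Section~\ref{sec:upper} we give a tester with $\delta=0$ and $O(k^4Q)$ probes, and a non-adaptive tester with $O(n^{1-1/r})$ probes. All implied constants are absolute. Since $Q\ge n^{1-1/r}/e^\epsilon$, the complexity is $\Theta(Q)$ as soon as one of $k$ and $\epsilon$ is bounded. Some cases follow.

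\begin{center}
\begin{tabular}{lll}
\toprule
Distance parameter & Bound from~\cite{BNZ19} & This work\\
\midrule
$1/3$ & $\Omega(\sqrt n/e^{2\epsilon})$ & $\Theta(\sqrt n/e^{\epsilon/2})$\\
$1/6$ & $\Omega(\sqrt n/e^{2\epsilon})$ & $\Theta(\min\{n^{2/3},(n/e^\epsilon)^{4/5}\})$\\
$1/k$, with $\epsilon=O(1)$ & $\Omega(\sqrt n)$ & $\Theta(n^{1-1/\lceil k/2\rceil})$\\
$1/\log n$, with $\epsilon=O(1)$ & $\Omega(\sqrt n)$ & $\Theta(n)$\\
\bottomrule
\end{tabular}
\end{center}

For even $k$, relaxing privacy saves no more than a constant factor until $\epsilon$ reaches $(\ln n)/k$. The condition on $\delta$ has the right order: for fixed $k$, a constant number of probes suffices once $\delta$ is a large enough multiple of $1/n$ (Remark~\ref{rem:delta}).

In these statements two inputs are neighboring if they differ in one incidence list. The lower bound holds unchanged if they are instead graphs that differ in the edges at one node. Under that convention the adaptive upper bound holds with $\epsilon/5$ in place of $\epsilon$. Our upper bounds count probes to the input; we do not optimize the computation between probes.

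\paragraph{Other properties.}
In Section~\ref{sec:general} we show that, for small enough $\delta$, a differentially oblivious tester with $q$ probes for any property of graphs of degree at most $d$ can be simulated from $O((d+e^{d\epsilon})q)$ uniformly random nodes. The access pattern of the resulting tester does not depend on the input at all. For constant $d$ and $\epsilon$, every lower bound for non-adaptive testers is therefore a lower bound for differentially oblivious testers. As an application, bipartiteness requires $\Omega(n)$ probes at a constant distance parameter, whereas $\tilde O(\sqrt n)$ suffice without privacy~\cite{GR99}.

\paragraph{Techniques.}
We bound the conditional probability of every probe, given everything the tester has seen. Outside an event of probability $O(n\delta)$ for the entire execution, a node that has appeared in exactly one probed list is probed next with probability at most $2e^\epsilon/n$. A node that has not appeared is probed next with probability at most $2/n$. On a cycle, a probe of the first kind reveals one new edge and a probe of the second kind reveals two. We show that the tester has to collect $k$ specific kinds of edges from one small part of the graph. The two terms in~\eqref{eq:Q} correspond to doing so mostly with probes of the first kind and mostly with probes of the second kind.

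\subsection{Background Work}

The closest work is~\cite{BNZ19}, and we know of no later improvement of its lower bound. The incidence lists model and the first connectivity tester are due to Goldreich and Ron~\cite{GR02}; see Palit et al.~\cite{PPRV26} for recent bounds without privacy. Raskhodnikova and Smith~\cite{RS06} proved an $\Omega(\sqrt n/d)$ lower bound for non-adaptive testers of non-trivial properties. Fichtenberger et al.~\cite{FGMS26} construct testers whose \emph{output} is differentially private, including one for bipartiteness with $\tilde O(\sqrt n)$ queries. Their testers are not required to protect the access pattern.

We use several known ideas. Random relabeling of the input is standard in graph testing~\cite{GT03}, and it is combined with the exchange of two labels in a privacy lower bound for cuts in~\cite[Section~9.5]{Pure26}. Patel, Persiano, and Yeo~\cite{PPY19} compare the chances of reading a wanted and an unwanted address in their lower bound for differentially private retrieval. Lemma~\ref{lem:key} is a counterpart of that comparison for a whole adaptive execution. The gadget in which a parity decides between two short cycles and one long cycle comes from Verbin and Yu~\cite{VY11}, and layered graphs described by products of permutations are used in streaming lower bounds such as~\cite{AKSY20,AS23}. The rejection sampling in Section~\ref{sec:general} is close to the coupling of Haghtalab, Roughgarden, and Shetty~\cite{HRS21}.

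\section{Definitions}\label{sec:def}

\subsection{Model of Computation}

Let $V$ be a set of $n$ nodes. A \emph{table} $F$ assigns to every $v\in V$ a list $F(v)\in(V\cup\{0\})^d$. A simple graph of degree at most $d$ is given as a table in which $F(v)$ contains the neighbors of $v$ in some order, padded with zeros. We identify a graph with its table. As in~\cite{BNZ19}, the lists are stored at fixed addresses and there is no preprocessing.

The distance between two graphs is the fraction of the $dn$ entries on which they differ. A \emph{property} is a set of graphs closed under isomorphism. A graph is \emph{$\gamma$-far} from it if its distance from every member is at least $\gamma$. A \emph{$(\beta,\gamma)$-tester} accepts every member with probability at least $\beta$ and rejects every $\gamma$-far graph with probability at least $\beta$. It has \emph{one-sided error} if it never rejects a member.

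A \emph{probe} of $v$ returns the whole list $F(v)$. The \emph{probe sequence} of an execution consists of the distinct nodes whose lists are accessed, in order of first access. An algorithm is \emph{non-adaptive} if it chooses this sequence without looking at the input.

\subsection{Differentially Oblivious Algorithms}

We treat both notions of neighboring inputs that appear in~\cite{BNZ19}. Under \emph{list privacy}, which is our default, two tables are neighboring if they differ in one list. Under \emph{node privacy} only graphs are inputs. Two graphs are then neighboring if all edges in their symmetric difference share a node, and only the endpoints of these edges have different lists. Such graphs differ in at most $2d+1$ lists.

\begin{definition}\label{def:DO}
An algorithm is $(\epsilon,\delta)$-differentially oblivious if for all neighboring inputs $F,F'$ and every set $S$ of sequences,
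\[
\Pr[\text{the probe sequence on $F$ is in }S]\le e^\epsilon\Pr[\text{the probe sequence on $F'$ is in }S]+\delta .
\]
\end{definition}

The probe sequence is a function of the memory access pattern, so our lower bounds apply to the running time of differentially oblivious RAM algorithms as defined in~\cite{BNZ19}. Conversely, suppose an algorithm scans all of its working memory at each step and pads the computation between probes to a fixed length. Then its access pattern is a function of its probe sequence. Hence the two definitions give the same probe complexity.

If two inputs are joined by a chain of at most $s$ neighboring pairs, then by iteration the inequality in Definition~\ref{def:DO} holds for them with $e^{s\epsilon}$ in place of $e^\epsilon$, and with $\delta$ replaced by
\[
\delta_s=\delta\,(1+e^\epsilon+\dots+e^{(s-1)\epsilon}).
\]

\subsection{Symmetric Algorithms}\label{sec:sym}

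Fix an algorithm that makes at most $q$ probes. A \emph{history} $h$ is a sequence of at most $q$ distinct nodes, and $hv$ denotes $h$ followed by $v$. Let $P_F(h)$ be the probability that the probe sequence on $F$ begins with $h$. Let $P_F(h;o)$ be the probability that it equals $h$ and the output is $o$. Fixing the algorithm's coins shows that
\begin{equation}\label{eq:local}
P_F(h),\ P_F(hv),\text{ and }P_F(h;o)\text{ depend on $F$ only through the lists of the nodes in }h.
\end{equation}

For a permutation $\pi$ of $V$, define the table $\pi F$ by $(\pi F)(\pi v)=\pi(F(v))$, where $\pi$ acts on each entry and fixes $0$. The algorithm is \emph{symmetric} if, for all $\pi,F,h,o$,
\begin{equation}\label{eq:sym}
P_{\pi F}(\pi h)=P_F(h)\qquad\text{and}\qquad P_{\pi F}(\pi h;o)=P_F(h;o).
\end{equation}
Any tester can be made symmetric: draw a uniform permutation $\phi$ and run the tester on $\phi F$, answering its probe of $v$ by probing $\phi^{-1}v$. For each fixed $\phi$, this preserves the number of probes, the success guarantee, and the privacy inequality. It therefore preserves them on average.

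A node is \emph{fresh} for $h$ in a graph $G$ if neither it nor any of its neighbors belongs to $h$. Write $x_+=\max\{x,0\}$. The next lemma, proved in Appendix~\ref{app:key}, is the only place where our lower bounds use privacy.

\begin{lemma}\label{lem:key}
Consider a symmetric $(\epsilon,\delta)$-differentially oblivious algorithm that makes at most $q\le n/(4d+4)$ probes. Let $G$ be a graph and $v$ a node.
\begin{enumerate}
\item If $v$ is fresh for $h$, then $P_G(hv)\le \frac2nP_G(h)$.
\item Let $N$ be a set of neighbors of $v$. Let $H$ consist of the histories that do not contain $v$ and in which the probed neighbors of $v$ form a non-empty subset of $N$. Then
\[
\sum_{h\in H}\Big(P_G(hv)-\frac{2e^{s\epsilon}}{n}P_G(h)\Big)_+\le\frac43\,\delta_s
\]
for every integer $s\ge|N|$ under list privacy, and every integer $s\ge\min\{|N|,2\}$ under node privacy.
\end{enumerate}
\end{lemma}

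We apply the lemma through the following operation. When $P_G(h)>0$, let $\alpha_h(v)=P_G(hv)/P_G(h)$. To \emph{clip} a set of pairs $(h,v)$ at level $\lambda$, run the algorithm on $G$. Whenever it is about to probe $v$ after $h$ for a pair in the set, abort with probability $(1-\lambda/\alpha_h(v))_+$. In the clipped execution, the conditional probability of such a probe is $\min\{\alpha_h(v),\lambda\}$. The clipped execution agrees with the original one unless it aborts, and
\begin{equation}\label{eq:abort}
\Pr[\text{abort}]\le\sum_{(h,v)\text{ in the set}}\big(P_G(hv)-\lambda P_G(h)\big)_+ .
\end{equation}

\section{Lower Bounds on Testing Connectivity at Every Distance}\label{sec:lower}

In this section and the next, $k\ge 3$, $0\le\epsilon\le\ln n$, and
\[
K=e^\epsilon,\qquad Q=Q(n,k,\epsilon),\qquad p_*=Q/n,\qquad z=Kp_*.
\]
We first record the property of $Q$ that both sections use.

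\begin{lemma}\label{lem:Q}
We have $p_*\le z\le1$. For all integers $a\ge0$ and $b\ge1$ with $a+2b\ge k$, we have $p_*^bz^a\le1/n$. Equality holds for at least one of the pairs $(a,b)=(k-2,1)$ and $(a,b)=(k\bmod2,\lfloor k/2\rfloor)$.
\end{lemma}
\begin{proof}
The two terms of~\eqref{eq:Q}, divided by $n$, are the solutions $p$ of $p^b(Kp)^a=1/n$ for these two pairs. So the inequality holds for both pairs, with equality for one. The first term gives $z\le(K/n)^{1/(k-1)}\le1$, and $K\ge1$ gives $p_*\le z$.

The quantity $p_*^bz^{k-2b}$ is monotone in $b$, so it is at most $1/n$ for $1\le b\le\lfloor k/2\rfloor$. As $z\le1$, this covers all $a\ge k-2b$ for such $b$. If $b>\lfloor k/2\rfloor$, then $p_*^bz^a\le p_*^{\lfloor k/2\rfloor+1}\le p_*^{\lfloor k/2\rfloor}z^{k\bmod2}\le1/n$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $k\ge3$, let $n\ge2k$ be a multiple of $k$, and let $0\le\epsilon\le\ln n$ and $0\le\delta\le1/(16n)$. Under either list privacy or node privacy, every $(\epsilon,\delta)$-differentially oblivious $(3/4,1/k)$-tester for connectivity with degree bound $2$ makes more than $Q(n,k,\epsilon)/1024$ probes in the worst case.
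\end{theorem}

\begin{proof}
Suppose there is such a tester with at most $q\le Q/1024$ probes, and make it symmetric. Since $Q\le n$, Lemma~\ref{lem:key} applies.

Let $m=n/k$ and identify $V$ with $\mathbb Z_k\times[m]$. We call $\{i\}\times[m]$ layer $i$. Permutations $\pi_0,\dots,\pi_{k-1}$ of $[m]$ define a graph in which $(i,x)$ is joined to $(i+1,\pi_ix)$. Each list contains first the neighbor in the next layer and then the neighbor in the previous layer. As $k\ge3$, the graph is simple and $2$-regular.

Let $\rho=\pi_{k-1}\cdots\pi_0$. Renaming $(i,\pi_{i-1}\cdots\pi_0x)$ as $(i,x)$ for $0\le i<k$ turns this table into the one defined by $\id,\dots,\id,\rho$. By symmetry, the acceptance probability depends only on $\rho$, and we denote it by $\acc(\rho)$.

If $\rho$ is an $m$-cycle, the graph is connected and $\acc(\rho)\ge3/4$. If $\rho=\id$, the graph consists of $m\ge2$ cycles of length $k$. A connected graph of degree at most $2$ omits an edge from each of these cycles, and so differs from this graph in at least $2m$ of the $2n$ entries. Hence $\acc(\id)\le1/4$. We will prove that
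\begin{equation}\label{eq:step}
|\acc(\rho)-\acc(\rho\sigma)|<1/4
\end{equation}
for every permutation $\rho$ and every product $\sigma$ of disjoint transpositions.

Fix $\rho$ and $\sigma=\tau_1\cdots\tau_J$, where $J\le m/2\le n/6$. Put $\rho_{k-1}=\rho$ and $\rho_i=\id$ for $i<k-1$. For an array of bits $\xi=(\xi_{ij})_{i\in\mathbb Z_k,\,j\in[J]}$, let $G_\xi$ be the graph defined by
\[
\pi_i=\rho_i\prod_{j}\tau_j^{\xi_{ij}}.
\]
If $\tau_j=(x\;y)$, then $\xi_{ij}$ selects one of the two matchings between $\{(i,x),(i,y)\}$ and $\{(i+1,\rho_ix),(i+1,\rho_iy)\}$. We call these four nodes the \emph{readers} of the bit. The readers do not depend on $\xi$, and the list of each node is determined by the bits it reads. \emph{Block} $j$ consists of the $k$ bits $\xi_{0j},\dots,\xi_{k-1,j}$. A history \emph{exhausts} a block if it contains a reader of each of its bits.

\begin{claim}\label{cl:parity}
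$|\acc(\rho)-\acc(\rho\sigma)|\le\max_\xi\Pr[\text{the tester exhausts some block on }G_\xi]$.
\end{claim}
\begin{proof}
Let $D_0$ be uniform over the arrays in which every block has even parity, and $D_1$ uniform over those in which every block has odd parity. The $\tau_j$ commute, so $\pi_{k-1}\cdots\pi_0$ equals $\rho$ under $D_0$ and $\rho\sigma$ under $D_1$.

If $h$ exhausts no block, the bits read by its nodes are independent and uniform under both distributions. By~\eqref{eq:local}, $P_{G_\xi}(h;\text{accept})$ then has the same expectation under both. Under each distribution, the total contribution of the remaining histories to the acceptance probability lies between $0$ and the stated maximum.
\end{proof}

From now on fix $G=G_\xi$. The \emph{type} of a probed node is the number of its neighbors that were probed before it. Clip all probes of type $1$ at level $2K/n$.

\begin{claim}\label{cl:clip}
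The clipped execution aborts with probability at most $1/6$. For disjoint sets $R,L\subseteq V$, the probability that it probes every node of $R$ with type $0$ and every node of $L$ with type $1$ is at most $(p_*/512)^{|R|}(z/512)^{|L|}$.
\end{claim}
\begin{proof}
Apply the second part of Lemma~\ref{lem:key} with $N=\{u\}$ and $s=1$ to each of the $2n$ ordered pairs $(v,u)$ of adjacent nodes. By~\eqref{eq:abort}, the abort probability is at most $2n\cdot\frac43\delta\le\frac16$.

Given any past of the clipped execution, a specified node is probed next with type $0$ with probability at most $2/n$, by the first part of the lemma. It is probed next with type $1$ with probability at most $2K/n$. Specify a time for each node of $R\cup L$, multiply these conditional bounds, and sum over the at most $q^{|R|+|L|}$ choices of times. The result is $(2q/n)^{|R|}(2Kq/n)^{|L|}$, and $2q/n\le p_*/512$.
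\end{proof}

\begin{claim}\label{cl:block}
For each $j$, the clipped execution exhausts block $j$ with probability at most $4/(9n)$.
\end{claim}
\begin{proof}
Suppose the block is exhausted. Let $u_i$ be the first reader of $\xi_{ij}$ to be probed, and let $e_i$ be the edge at $u_i$ in the matching selected by this bit. The nodes $u_i$ need not be distinct. The $k$ edges $e_i$ are distinct, since they join different pairs of layers. The other endpoint of $e_i$ is also a reader of $\xi_{ij}$, so $u_i$ has type $0$ or $1$.

The \emph{parent} of a node of type $1$ is its unique neighbor that was probed before it. A parent is probed before its child, so it too has type $0$ or $1$. Let $W$ be the smallest set that contains all the $u_i$ and the parent of each of its nodes of type $1$. Split $W$ into the set $R$ of nodes of type $0$ and the set $L$ of nodes of type $1$. Write $b=|R|$, $a=|L|$, and $t=a+b$.

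The earliest node of $W$ has no parent, so $b\ge1$. Count the edges incident to $W$ by adding its nodes in the order in which they were probed. A node of $R$ adds two edges. A node of $L$ adds at most one, because the edge to its parent has been counted. All the $e_i$ are incident to $W$, and therefore
\[
a+2b\ge k.
\]

We now count the possible pairs $(R,L)$ for given $a$ and $b$. There are at most $4^k\le16^t$ choices of $(u_0,\dots,u_{k-1})$. Every node of $W$ is connected within $W$ to some $u_i$. Thus $W$ can be recovered by a breadth-first search from the $u_i$ that is told, at each of its $t$ nodes, which of the two neighbors lie in $W$. This gives at most $4^t$ choices of $W$, and each has at most $2^t$ partitions. In total there are at most $128^t$ pairs. By Claim~\ref{cl:clip} and Lemma~\ref{lem:Q}, the probability of exhausting the block is at most
\[
\sum_{\substack{a\ge0,\ b\ge1\\a+2b\ge k}}\Big(\frac{128}{512}\Big)^{a+b}p_*^bz^a
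\le\frac1n\sum_{a\ge0}4^{-a}\sum_{b\ge1}4^{-b}=\frac4{9n}.\qedhere
\]
\end{proof}

By Claims~\ref{cl:clip} and~\ref{cl:block}, the original execution exhausts some block with probability at most $\frac16+\frac n6\cdot\frac4{9n}=\frac{13}{54}<\frac14$. Together with Claim~\ref{cl:parity}, this proves~\eqref{eq:step}.

Finally, let $\sigma_1=(1\;2)(3\;4)\cdots$ and $\sigma_2=(2\;3)(4\;5)\cdots$. The product $\sigma_1\sigma_2$ contains each of the $m-1$ adjacent transpositions once. Each successive factor merges two cycles, so the product is an $m$-cycle. Two applications of~\eqref{eq:step} give
\[
\tfrac12\le\acc(\sigma_1\sigma_2)-\acc(\id)\le|\acc(\sigma_1\sigma_2)-\acc(\sigma_1)|+|\acc(\sigma_1)-\acc(\id)|<\tfrac12,
\]
a contradiction.
\end{proof}

\begin{remark}[Larger degrees]
The proof uses only that the tester distinguishes one $n$-cycle from $n/k$ cycles of length $k$. With degree bound $d\ge3$ the second graph is $1/(dk)$-far from connected, since some entry in each cycle must change. Padding the lists with zeros therefore gives the same lower bound for $(3/4,1/(dk))$-testers with degree bound $d$. We do not determine the exact exponent for $d\ge3$.
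\end{remark}

\section{Differentially Oblivious Algorithm for Testing Connectivity}\label{sec:upper}

A graph that is $1/k$-far from connected has many components with at most $k$ nodes. Without privacy one finds such a component by a short search from a random node. We now show how much of this search can be kept under differential obliviousness.

\paragraph{Our Algorithm.}
Algorithm \Connect, given in Figure~\ref{fig:connect}, samples nodes in rounds at a base rate $p$. Each probed node nominates at most one neighbor, whose odds of being sampled in the next round are multiplied by $K$, as in randomized response. All probed nodes nominate by the same rule, whether or not they were nominated themselves. Consequently, once the sampled sets are fixed, a list affects only one nomination. The privacy loss therefore does not grow with the number of rounds.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.9\textwidth}
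\begin{center}\textbf{Algorithm \Connect}\end{center}
\small
Input: a table with $d=2$. Parameters: $k$, $K\ge1$, $p\in(0,1)$, and an integer $T\ge0$.
\begin{enumerate}
\item Let $p'\gets Kp/(1-p+Kp)$ and $A_0\gets\emptyset$.
\item For $t=0$ to $T$ do
\begin{enumerate}
\item Put each node not yet probed into $S_t$ independently, with probability $p'$ if it is in $A_t$ and with probability $p$ otherwise.
\item If $|S_0|+\dots+|S_t|>8(T+1)^2pn$, halt and accept.
\item Probe the nodes of $S_t$ in increasing order.
\item Each $u\in S_t$ nominates the first node in its list that is outside $S_0\cup\dots\cup S_t$, if there is one. Let $A_{t+1}$ be the set of these nominees.
\end{enumerate}
\item Reject if three probed nodes have degree less than $2$, or if the probed lists show all the edges of a cycle of length at most $k$. Otherwise accept.
\end{enumerate}
\end{minipage}}
\caption{A Differentially Oblivious Tester for Connectivity.}\label{fig:connect}
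\end{figure}

\begin{theorem}\label{thm:upper}
Let $k\ge3$, $n\ge2k$, and $0\le\epsilon\le\ln n$. Connectivity with degree bound $2$ has the following $(3/4,1/k)$-testers, both with one-sided error:
\begin{enumerate}
\item a non-adaptive tester that makes at most $160\,n^{1-1/\lceil k/2\rceil}$ probes;
\item a tester that makes at most $512\,k^4\,Q(n,k,\epsilon)$ probes and is $(\epsilon,0)$-differentially oblivious under list privacy, hence $(5\epsilon,0)$-differentially oblivious under node privacy.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:upper} in Appendix~\ref{app:upper}. Remark~\ref{rem:output} there explains how to protect the output as well.

\begin{remark}[Larger $\delta$]\label{rem:delta}
There is a $(0,O(k^3/n))$-differentially oblivious tester with $O(k^3)$ probes, so for fixed $k$ the condition on $\delta$ in Theorem~\ref{thm:lower} is optimal up to a constant. Following~\cite{GR02}, choose $2k(k+1)$ uniform starting nodes, search to depth $k$ from each, and reject on finding a component with at most $k$ nodes. By Claim~\ref{cl:small}, a $1/k$-far graph is rejected with probability at least $1-e^{-2}>3/4$.

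To handle arbitrary tables, let a search continue through an edge only after checking that both endpoints list it. Such edges form a graph of degree at most $2$. A change to the list of $u$ affects the probes of a search only if it starts within distance $k$ of $u$ in this graph, before or after the change. There are at most $4k+2$ such starting nodes, which gives the stated $\delta$.
\end{remark}

\section{Lower Bounds on Testing Other Properties}\label{sec:general}

For constant $\epsilon$, Theorems~\ref{thm:lower} and~\ref{thm:upper} show that a non-adaptive tester is optimal for connectivity. We next show that this is so for every property of graphs of constant degree.

\begin{theorem}\label{thm:sim}
Let $s=d$ under list privacy and $s=2$ under node privacy, and suppose that $\delta_s\le1/(32n)$. If a property of graphs with degree bound $d$ has an $(\epsilon,\delta)$-differentially oblivious $(3/4,\gamma)$-tester with at most $q\le n/(4d+4)$ probes, then it has a $(2/3,\gamma)$-tester that probes only $\lceil48e^{s\epsilon}q\rceil$ independent uniformly random nodes.
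\end{theorem}

For larger $q$, reading the whole graph takes $O(dq)$ probes.

\begin{proof}
Make the tester symmetric and clip all its probes at level $\lambda=2e^{s\epsilon}/n$. By the first part of Lemma~\ref{lem:key}, a probe of a fresh node never causes an abort. Apply the second part to each node $v$, with $N$ the set of all its neighbors. By~\eqref{eq:abort}, the abort probability is at most $\frac43n\delta_s\le\frac1{24}$.

We simulate the clipped execution using a stream of uniform nodes together with their lists. Suppose the simulated history is $h$. By~\eqref{eq:local}, the lists already seen determine the conditional probabilities of accepting, rejecting, and aborting at this step. They also determine the probability $w(v)=\min\{\alpha_h(v),\lambda\}$ of probing $v$, where $w(v)=0$ for $v\in h$. Let $\mu=\sum_vw(v)$.

The simulator first chooses among accepting, rejecting, aborting, and continuing, with the correct probabilities. It continues with probability $\mu$. In that case it takes nodes $x$ from the stream, keeping each with probability $w(x)/\lambda$, until one is kept, and appends this node to $h$. The kept node equals $v$ with probability $w(v)/\mu$, so the simulation is exact.

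Each trial succeeds with probability $\mu/(\lambda n)$. A step with $\mu>0$ thus uses $\mu\cdot\lambda n/\mu=2e^{s\epsilon}$ nodes in expectation, and there are at most $q$ such steps. By Markov's inequality, a stream of length $\lceil48e^{s\epsilon}q\rceil$ runs out with probability at most $1/24$. The new tester probes the whole stream in advance and runs the simulation, accepting if it aborts or runs out. It succeeds with probability at least $\frac34-\frac1{24}-\frac1{24}=\frac23$.
\end{proof}

For bipartiteness, the theorem rules out any asymptotic saving over reading the whole graph when $\epsilon$ is constant.

\begin{theorem}\label{thm:bip}
The following holds for infinitely many $n$, under either notion of privacy. If $e^{2\epsilon}\delta\le1/(96n)$, then every $(\epsilon,\delta)$-differentially oblivious $(3/4,1/500)$-tester for bipartiteness with degree bound $3$ makes $\Omega(n/e^{3\epsilon})$ probes.
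\end{theorem}

We prove Theorem~\ref{thm:bip} in Appendix~\ref{app:bip}.

\appendix
\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

\begin{proof}
Every history has at least $n-(d+1)q\ge3n/4$ fresh nodes. Let $v$ and $w$ both be fresh for $h$, and let $\tau$ exchange them. Then $\tau h=h$, and $\tau G$ agrees with $G$ on the nodes of $h$. By~\eqref{eq:local} and~\eqref{eq:sym}, $P_G(hv)=P_{\tau G}(hv)=P_G(hw)$. These probabilities, summed over the fresh nodes, are at most $P_G(h)$. So each is at most $\frac4{3n}P_G(h)$, which proves the first part.

For the second part, put $x(h)=P_G(hv)-\frac{2e^{s\epsilon}}nP_G(h)$ and $B=\{h\in H:x(h)>0\}$. Fix $w\ne v$, let $\tau$ exchange $v$ and $w$, and let $B_w$ consist of the histories in $B$ for which $w$ is fresh. We construct two inputs $F',F''$ that are joined by at most $s$ neighboring pairs. They depend on $G,v,N,w$, but not on the history.

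\begin{itemize}
\item Under list privacy, let $F'=G$. Obtain $F''$ by replacing $v$ with $w$ in the list of every node of $N$. This takes $|N|$ steps.
\item Under node privacy, obtain $F'$ from $G$ by deleting all edges at $w$. Obtain $F''$ from $F'$ by replacing the edge $uv$ with $uw$ for every $u\in N\setminus\{w\}$, where $w$ takes the position of $v$ in the list of $u$. Both are simple graphs of degree at most $d$. If $N=\{u\}$, all changed edges contain $u$, so this is at most one step. In general two steps suffice: one deletes the edges at $v$, and one inserts the edges at $w$.
\end{itemize}

Let $h\in B_w$. No node of $h$ equals $v$ or $w$, none is adjacent to $w$ in $G$, and those adjacent to $v$ belong to $N$. Hence, on the nodes of $h$, the table $F'$ agrees with $G$ and the table $F''$ agrees with $\tau G$. By~\eqref{eq:local}, \eqref{eq:sym}, and the first part,
\[
P_{F'}(hv)=P_G(hv),\qquad P_{F''}(hv)=P_{\tau G}(hv)=P_G(hw)\le\frac2nP_G(h).
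\]
The events ``the probe sequence begins with $hv$'' are disjoint for distinct $h$, because $v$ occurs at most once in a probe sequence. Applying privacy to their union over $h\in B_w$ gives
\[
\sum_{h\in B_w}P_G(hv)\le e^{s\epsilon}\sum_{h\in B_w}\frac2nP_G(h)+\delta_s,
\]
that is, $\sum_{h\in B_w}x(h)\le\delta_s$. Now sum over $w\neq v$. The node $v$ is not fresh for any $h\in B$, so each such $h$ belongs to at least $3n/4$ of the sets $B_w$. Therefore $\frac{3n}4\sum_{h\in B}x(h)\le n\delta_s$.
\end{proof}

\subsection{Proof of the Correctness and Privacy of Algorithm \Connect}\label{app:upper}

We call the algorithm with Step~2(b) removed the \emph{unbounded process}. Note that $p\le p'<1$.

\begin{lemma}\label{lem:priv}
Algorithm \Connect\ is $(\ln K,0)$-differentially oblivious under list privacy.
\end{lemma}
\begin{proof}
The probe sequence is a function of the sets $(S_0,\dots,S_T)$ of the unbounded process, so it suffices to show that these sets are private. Fix their values. Their probability is a product with one factor for each round and each node not probed before that round. The factor is $p'$ or $1-p'$ for a nominated node, and $p$ or $1-p$ for any other node.

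Let $F$ and $F'$ differ only in the list of $u$. With the sets fixed, every node other than $u$ makes the same nomination on both inputs, and $u$ nominates in at most one round. So at most one factor belongs to a node nominated on $F$ and not on $F'$. It contributes at most $p'/p$ to the ratio of the probability on $F$ to the probability on $F'$. At most one factor belongs to a node nominated on $F'$ and not on $F$, and it contributes at most $(1-p)/(1-p')$. All other factors agree. The ratio is thus at most $\frac{p'}{p}\cdot\frac{1-p}{1-p'}=K$.
\end{proof}

Call a component \emph{small} if it has at most $k$ nodes.

\begin{claim}\label{cl:small}
With degree bound $2$, a graph that is $1/k$-far from connected has at least $n/(k(k+1))$ small components.
\end{claim}
\begin{proof}
Suppose it has $c$ components. Delete one edge from each cycle, and join the resulting paths into a single cycle. This changes at most $2c$ of the $2n$ entries, so $c\ge n/k$. At most $n/(k+1)$ components are not small.
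\end{proof}

A small component is \emph{exposed} if the unbounded process probes one of its nodes of degree less than $2$, or if it is a cycle and each of its edges has a probed endpoint.

\begin{lemma}\label{lem:correct}
Suppose that in every graph each small component is exposed with probability at least $12k(k+1)/n$. Then \Connect\ is a $(3/4,1/k)$-tester with one-sided error.
\end{lemma}
\begin{proof}
A connected input is a path or a cycle on $n>k$ nodes, and is never rejected. On a $1/k$-far input, let $X$ be the number of exposed components. Nominations stay within a component, so $X$ is a sum of independent indicators. By Claim~\ref{cl:small} its mean $\mu$ is at least $12$, and Chebyshev's inequality gives $\Pr[X\le2]\le\mu/(\mu-2)^2<1/8$.

Since $|A_t|\le|S_{t-1}|$, we have $\E|S_t|\le pn+\E|S_{t-1}|$, and so $\E|S_t|\le(t+1)pn$. The expected total size of the sets is at most $(T+1)^2pn$. By Markov's inequality, Step~2(b) halts the algorithm with probability at most $1/8$. If it does not and $X\ge3$, the algorithm rejects.
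\end{proof}

\begin{claim}\label{cl:expose}
Let $T=k-2$ and $p\le1/(2k^2)$. For each of the pairs $(a,b)=(k-2,1)$ and $(a,b)=(k\bmod2,\lfloor k/2\rfloor)$, every small component is exposed with probability at least $\frac12p^b(p')^a$.
\end{claim}
\begin{proof}
A component with a node of degree less than $2$ is exposed with probability at least $p$. Consider then a cycle $C$ with nodes $v_0,\dots,v_{\ell-1}$ in cyclic order, where $\ell\le k$. We use $(1-p)^{k^2}\ge1/2$.

For the first pair, choose the direction so that $v_1$ is first in the list of $v_0$. Consider the event that $S_t\cap C=\{v_t\}$ for $t=0,\dots,\ell-2$. If this holds before round $t\ge1$, then $A_t\cap C=\{v_t\}$. The event therefore has probability at least $p(p')^{\ell-2}(1-p)^{k^2}\ge\frac12p(p')^{k-2}$, and it exposes $C$.

For the second pair, suppose first that $\ell\le2b$. Then some set of at most $b$ nodes meets every edge of $C$, and it lies in $S_0$ with probability at least $p^b$. Otherwise $\ell=k=2b+1$ and $a=1$. Choose the names so that $v_0$ is first in the list of $v_1$. With probability at least $p^b(1-p)^k$ we have $S_0\cap C=\{v_1,v_3,\dots,v_{2b-1}\}$. These nodes meet every edge except $v_{2b}v_0$, and $v_1$ nominates $v_0$. The node $v_0$ then enters $S_1$ with probability $p'$.
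\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For the first tester, let $r=\lceil k/2\rceil\ge2$ and $p=20n^{-1/r}$. If $p\ge1$, read the whole graph, which takes $n\le20n^{1-1/r}$ probes. Otherwise run \Connect\ with $T=0$. This is non-adaptive and makes at most $8pn=160n^{1-1/r}$ probes. Each small component has a set of at most $r$ nodes that exposes it. It is therefore exposed with probability at least
\[
p^r=\frac{20^r}{n}\ge\frac{12\cdot2r(2r+1)}{n}\ge\frac{12k(k+1)}{n},
\]
and Lemma~\ref{lem:correct} applies.

For the second tester, let $p=64k^2p_*$. If $p>1/(2k^2)$, read the whole graph, which takes $n<128k^4Q$ probes. Otherwise run \Connect\ with $T=k-2$ and $K=e^\epsilon$. It makes at most $8k^2pn=512k^4Q$ probes and is private by Lemma~\ref{lem:priv}. Since $z\le1$,
\[
p'\ge\frac{Kp}{1+Kp}=\frac{64k^2z}{1+64k^2z}\ge z\Big(1-\frac1{64k^2}\Big),
\]
so $(p')^a\ge z^a/2$ for $a\le k$. Take the pair $(a,b)$ for which Lemma~\ref{lem:Q} gives equality. By Claim~\ref{cl:expose}, each small component is exposed with probability at least
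\[
\frac14\cdot64k^2\,p_*^bz^a=\frac{16k^2}{n}\ge\frac{12k(k+1)}{n}.
\]
Again Lemma~\ref{lem:correct} applies. The statement for node privacy follows because neighboring graphs differ in at most five lists.
\end{proof}

\begin{remark}[Protecting the output]\label{rem:output}
Call a set of probed nodes a \emph{witness} if it is a single node whose list contains a zero, or if its lists show all the edges of a cycle of length at most $k$. Let $Y$ be the largest number of pairwise disjoint witnesses. Given the probed set, changing one list changes $Y$ by at most $1$. Replace Step~3 by rejecting when $Y+\mathrm{Lap}(1/\eta)>2+3/\eta$. By the Laplace mechanism~\cite{DMNS06}, the probe sequence and the output together are $(\epsilon+\eta,0)$-differentially private.

On connected graphs $Y\le2$, and on every graph $Y\ge X$. Multiplying $p$ by a factor $\Lambda\ge1$ multiplies our lower bound on $\E X$ by at least $\Lambda$; as before, we read the whole graph if $p$ becomes too large. By Chebyshev's inequality, some $\Lambda=O(1+1/\eta)$ gives $\Pr[X\le2+6/\eta]\le1/16$ on far graphs. The error, now two-sided, is at most $\frac18+\frac1{16}+\frac12e^{-3}<\frac14$, and the bound on the number of probes grows by the factor $\Lambda$.
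\end{remark}

\subsection{Proof of Theorem~\ref{thm:bip}}\label{app:bip}

\begin{proof}
We have $\delta_2\le\delta_3\le3e^{2\epsilon}\delta\le1/(32n)$. By Theorem~\ref{thm:sim}, it suffices to rule out a $(2/3,1/500)$-tester that probes $pn$ independent uniform nodes, where $p\le10^{-4}$.

By a theorem of Erd\H{o}s and Sachs~\cite{ES63}, for infinitely many $N$ there is a $3$-regular graph $B$ with $N$ nodes and girth $g\ge\frac12\log_2N$. It has $M=3N/2$ edges. For $\xi\in\{0,1\}^{E(B)}$, define $G_\xi$ on the nodes of $B$ and one new node $x_e$ for each edge $e$, so that $n=5N/2$. If $\xi_e=1$, keep $e$ and leave $x_e$ isolated. If $\xi_e=0$, subdivide $e$ with $x_e$. Each edge of $B$ has a fixed position in the lists of its endpoints. Thus $\xi_e$ affects only the lists of $x_e$ and of the two endpoints of $e$. We call these three nodes the readers of $e$.

For $y\in\{0,1\}^{V(B)}$, define $\partial y$ by $(\partial y)_{uv}=y_u\oplus y_v$. The coloring $y$ extends to a proper $2$-coloring of $G_{\partial y}$, so this graph is bipartite. Conversely, suppose changing $t$ entries makes $G_\xi$ bipartite. Then at most $t$ edges were removed, and the resulting coloring gives a $y$ such that $\xi$ and $\partial y$ differ in at most $t$ coordinates. A uniform $\xi$ is within Hamming distance $M/100$ of some $\partial y$ with probability at most $2^{N}2^{H_2(0.01)M}2^{-M}$, where $H_2$ is the binary entropy. This is $o(1)$, since $N=2M/3$ and $H_2(0.01)<0.1$. As $M/100=3n/500$, the graph $G_\xi$ is $1/500$-far from bipartite with probability $1-o(1)$.

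Call an edge of $B$ \emph{read} if the sample contains one of its readers. If the read edges form a forest, then for uniform $y$ the coordinates of $\partial y$ on these edges are independent and uniform. Given such a sample, the tester's view has the same distribution on $G_{\partial y}$ for uniform $y$ as on $G_\xi$ for uniform $\xi$.

If the read edges contain a cycle, they contain a path with $\ell=g-1$ edges. There are at most $N3^\ell$ such paths in $B$, and $3^\ell$ ways to choose a reader for each edge of a path. A node reads at most two edges of a path, so each choice involves at least $\ell/2$ distinct nodes. A fixed set of $j$ nodes lies in the sample with probability at most $p^j$. Hence the read edges contain a cycle with probability at most
\[
N(9\sqrt p)^\ell\le N\,8^{1-g}\le8N^{-1/2}=o(1).
\]
The acceptance probabilities on the two distributions therefore differ by $o(1)$, whereas for a $(2/3,1/500)$-tester they would differ by at least $1/3-o(1)$.
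\end{proof}

\end{document}
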